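# Sharp Bounds on the Probabilistic Calibration of Isotonic Distributional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic distributional regression (IDR) is threshold calibrated on its training data, but its probability integral transform (PIT) need not be uniform. We determine how far from uniform it can be. Over all data sets and all partial orders, the supremum of the Kolmogorov distance is 0.1544…, and it is approached by cyclic shifts on a single real covariate. We find the smallest possible PIT probability of every interval, and the largest possible probability of every tail and of every bin in a histogram with ten or more equal bins. A variational formula gives the worst case of any continuous quasi-convex statistic of the PIT. The tail problem is also solved for each number of response values. For discrete responses and a real covariate, the bounds carry over to out-of-sample prediction. In contrast, threshold calibration by itself is compatible with any PIT distribution on the open unit interval.

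## 1 Introduction

Calibration is the first thing that is asked of a probabilistic forecast, and the customary check is whether the probability integral transform (PIT) is uniform (Dawid, 1984; Gneiting et al., 2007). When the forecast has atoms, the PIT is spread uniformly over the jump at the outcome (Czado et al., 2009). A forecast that passes this check is probabilistically calibrated.

Isotonic distributional regression (IDR; Henzi et al., 2021) fits conditional distributions that increase stochastically along a partial order on the covariates. Its calibration guarantee is of a different kind. Henzi et al. introduce threshold calibration, prove that IDR has this property in sample, and regard it as a safeguard against a misspecified order. Their case study, however, also assesses IDR by its PIT. This raises the question of what IDR guarantees about the PIT when nothing is assumed about the data or the order.

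Earlier work addresses whether one notion of calibration implies another. For binary outcomes the notions coincide (Gneiting and Ranjan, 2013, Theorem 2.11), whereas in general they differ (Gneiting and Resin, 2023). Closest to our topic, Arnold and Ziegel (2025) study the population version of IDR and the associated notion of isotonic calibration, which implies threshold and quantile calibration but not a uniform PIT. Allen et al. (2025) turn in-sample calibration into conformal guarantees. Biegert et al. (2026) trace spikes in the PIT histograms of IDR forecasts to the pooling of training data. We are not aware of any sharp bound on the size of the departure from uniformity. Quantile calibration yields a Kolmogorov distance of at most $1/e$ (Section 3.2), which is more than twice the true worst case.

For a first example, take covariate values $(1,2,3)$ and responses $(3,1,2)$. The fitted probabilities are $(\frac12,\frac12,0)$ at threshold 1 and $(\frac23,\frac23,\frac23)$ at threshold 2. The three PITs are therefore uniform on $[\frac23,1]$, $[0,\frac12]$ and $[0,\frac23]$, and the PIT falls below $\frac12$ with probability $\frac7{12}$. It turns out that cyclic shifts like this one are the worst case. No partial order, of whatever dimension, produces heavier PIT tails than long cyclic shifts do.

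Section 2 states the bounds, the variational formula behind them, and the results for discrete responses and for prediction. Section 3 relates them to the hierarchy of notions of calibration, and Section 4 lists what remains open. Proofs are in the appendices.

## 2 The probability integral transform of IDR

### 2.1 Preliminaries

Let $\mathcal X$ be a partially ordered set, and let $(X,Y)$ have a finitely supported distribution $\mathbb P$ on $\mathcal X\times\mathbb R$, such as the empirical distribution of a training set. A random variable is *antitonic* if it is a decreasing function of $X$. Monotonicity is always meant in the weak sense.

Let $\Pi$ be the projection in $L^2(\mathbb P)$ onto the antitonic variables. We use the following standard facts (Robertson et al., 1988, Section 1.3). For $c\ge0$, $c'\in\mathbb R$ and antitonic $\eta$,

$$\xi\le\xi'\ \Longrightarrow\ \Pi\xi\le\Pi\xi',\qquad \Pi(c\,\xi+c')=c\,\Pi\xi+c',\tag{1}$$

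$$\mathbb E[(\xi-\Pi\xi)\,\eta]\le0,\qquad \mathbb E[\xi\mid\Pi\xi]=\Pi\xi.\tag{2}$$

The IDR solution is the random distribution function $F=F_X$ given by $F(z)=\Pi\,\mathbf 1\{Y\le z\}$ (Henzi et al., 2021, Theorems 2.1 and 2.2). The identity in (2) is *threshold calibration*, $\mathbb P(Y\le z\mid F(z))=F(z)$. With $V$ standard uniform and independent of $(X,Y)$, the PIT is

$$Z=A+V(B-A),\qquad A=F(Y-),\quad B=F(Y).$$

For a function $\varphi$ on $[0,1]$ put $\bar\varphi(a,b)=\int_0^1\varphi(a+t(b-a))\,dt$, so that $\mathbb E\varphi(Z)=\mathbb E\bar\varphi(A,B)$. We write $\lambda_J$ for $\bar\varphi$ when $\varphi$ is the indicator of an interval $J$. Reversing the order on $\mathcal X$ and the sign of $Y$ turns the law of $Z$ into that of $1-Z$. We call this operation *reflection*.

A bound is *sharp* if training sets come arbitrarily close to it. The fit depends continuously on the weights of $\mathbb P$, and $Z$ has no atoms by Lemma 2.3 below. Examples with irrational weights may therefore be used to prove sharpness.

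### 2.2 Tails and histogram bins

Let $o(u)=u/(1-u)$. For $r\ge0$ let $w(r)\ge0$ solve $we^{1+w}=r$, so that $w(r)=W(r/e)$ in terms of Lambert's function. Define

$$d(\alpha,u)=\alpha(1-u)\log\frac{o(u)}{o(\alpha)},\qquad \tau(r)=\frac{1-e^{-1-w(r)}}{1+w(r)}\quad(r>0),$$

with the conventions $\tau(0)=0$, and $d(\alpha,u)=0$ if $\alpha=0$ or $u=1$.

**Theorem 2.1 (interval probabilities).** *Let $0\le\alpha<\beta\le1$, $\varepsilon=\beta-\alpha$, $r_-=\alpha/\varepsilon$ and $r_+=(1-\beta)/\varepsilon$. For all data and all partial orders,*

$$\varepsilon-\max_{\alpha\le u\le v\le\beta}\{d(\alpha,u)+d(1-\beta,1-v)\}\ \le\ \mathbb P(\alpha\le Z\le\beta)\ \le\ \varepsilon\{1+w(r_-)+w(r_+)\}.\tag{3}$$

*Already for a single real covariate, the following holds.*

*i) The lower bound is sharp for every interval, even among data without ties.*

*ii) The upper bound is sharp if $\tau(r_-)+\tau(r_+)\le1$. This includes the cases $\alpha=0$ and $\beta=1$, and every bin $[(i-1)/N,\,i/N]$ with $N\ge10$.*

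*iii) For any other interval, at least 79% of the excess of the upper bound over $\varepsilon$ can be realized.*

Table 1 shows the resulting limits for a PIT histogram. Similarly, the central interval $[0.05,0.95]$ receives probability at least $0.747\ldots$, and this cannot be improved.

**Table 1.** Infimum and supremum of the bar heights in a ten-bin PIT histogram of IDR, relative to a flat histogram.

| Bins | 1, 10 | 2, 9 | 3, 8 | 4, 7 | 5, 6 |
|---|---|---|---|---|---|
| Infimum | 0.65 | 0.19 | 0.13 | 0.11 | 0.10 |
| Supremum | 2.10 | 2.32 | 2.44 | 2.50 | 2.53 |

**Corollary 2.2 (tails and Kolmogorov distance).** *For $0<\alpha<1$,*

$$\mathbb P(Z\le\alpha)\le\alpha\Big\{1+W\Big(\frac{1-\alpha}{e\alpha}\Big)\Big\}.\tag{4}$$

*Consequently, with $w_0>0$ the root of $w_0^2e^{1+w_0}=1$,*

$$\sup_\alpha|\mathbb P(Z\le\alpha)-\alpha|\le\frac{w_0^2}{1+w_0}=0.1544\ldots$$

*Both bounds are approached by the data $x_i=i$, $(y_1,\dots,y_n)=(m+1,\dots,n,1,\dots,m)$, for suitable $m$ as $n\to\infty$.*

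Thus the lower 5% tail of the PIT can have probability 12.6%. As $\alpha\to0$, the largest inflation factor grows like $\log(1/\alpha)$.

### 2.3 A variational formula

The PIT crosses the jump from $A$ to $B$ along a straight line. The proof of Theorem 2.1 compares this line with a curve.

**Definition 2.1 (admissible path).** A continuous increasing function $g:[0,1]\to[0,1]$ is *admissible* if $g(t)/t$ is decreasing and $(1-g(t))/(1-t)$ is increasing on $(0,1)$.

**Lemma 2.3.** *There is an admissible path $g$, depending on $(X,Y)$, such that $g(0)=A$, $g(1)=B$ and $g(V)$ is standard uniform.*

The uniformity statement is a relative of the identities for regression rank scores (Gutenbrunner and Jurečková, 1992), and of the dual randomization of Gibbs et al. (2025). The sharp constants come from the shape restrictions on $g$.

Call a bounded Borel function $\theta$ a *majorant* of $\varphi$ if

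$$\bar\varphi(g(0),g(1))\le\int_0^1\theta(g(t))\,dt\qquad\text{for every admissible }g.\tag{5}$$

By Lemma 2.3, any majorant gives $\mathbb E\varphi(Z)\le\int_0^1\theta$. Nothing is lost in this argument if $\varphi$ is quasi-convex, that is, first decreasing and then increasing, with either part possibly absent.

**Theorem 2.4 (duality).** *Let $\varphi$ be continuous and quasi-convex on $[0,1]$. Then*

$$\sup\mathbb E\varphi(Z)=\inf\Big\{\int_0^1\theta(u)\,du:\ \theta\text{ is a majorant of }\varphi\Big\},$$

*where the supremum is over all data and all partial orders. The supremum is unchanged if only $\mathbb R^2$ with the componentwise order is allowed. If $\varphi$ is monotone, a single real covariate suffices.*

The theorem covers the mean of the PIT, which indicates bias, and convex statistics such as $\mathbb E(Z-\frac12)^2$, which indicate underdispersion.

### 2.4 Discrete responses

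For binary responses the PIT of IDR is uniform. The next result interpolates between this case and (4).

**Theorem 2.5 (finitely many response values).** *If $Y$ takes at most $k\ge3$ values and $0<\alpha<1$, then*

$$\mathbb P(Z\le\alpha)-\alpha\ \le\ \rho_k(\alpha):=\alpha\max_{r\ge1}\frac{(k-2)(1-1/r)}{1+o(\alpha)\,r^{k-2}}.\tag{6}$$

*The bound is sharp, already for $k-1$ totally ordered covariate values.*

For $k=3$ the maximum is at $r=1+1/\sqrt\alpha$, which gives $\rho_3(\alpha)=\alpha(1-\sqrt\alpha)/(1+\sqrt\alpha)$. The worst Kolmogorov distance for three categories is therefore $(5\sqrt5-11)/2=0.0901\ldots$ The example in the introduction has excess $1/12=0.0833\ldots$ at $\alpha=\frac12$, close to $\rho_3(\frac12)=0.0857\ldots$

### 2.5 Prediction

Now let the training data be $n$ independent copies of a pair with real covariate and with response probabilities $p_y$ on a countable set. Extend the IDR fit to all covariate values in any isotonic way, for instance as in Henzi et al. (2021, Section 2.5). Let $H_n$ be the distribution function of the in-sample PIT. Let $H_n^*$ be that of the PIT of a new observation, conditionally on the training data.

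**Proposition 2.6.** *Whether or not the true conditional distributions are isotonic,*

$$\mathbb E\sup_\alpha|H_n^*(\alpha)-H_n(\alpha)|\le3\sum_y\sqrt{p_y/n}.$$

With $k$ response values the right-hand side is at most $3\sqrt{k/n}$, so our bounds hold out of sample up to errors of this order. The sharpness statements carry over as well. If we sample from a nearly extremal finitely supported distribution, then $H_n$ and $H_n^*$ converge to its PIT distribution. The distortion can thus persist however much training data is available.

## 3 Notions of calibration

### 3.1 Threshold calibration

The bounds are not consequences of threshold calibration, even in combination with isotonicity.

**Proposition 3.1.** *Let $X=Y$ be standard uniform and $0<\alpha<1$. There is a stochastically increasing family $(F_x)$ such that $F_X$ is threshold calibrated and its PIT equals $\alpha$ almost surely.*

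If $\alpha$ is drawn at random, independently of $X$, the forecast remains threshold calibrated. Hence every distribution on $(0,1)$ is the PIT distribution of some threshold calibrated forecast.

### 3.2 Quantile and isotonic calibration

Quantile calibration implies $\mathbb P(B\le u)\le u$. Since $Z\ge VB$, it gives $\mathbb P(Z\le\alpha)\le\alpha+\alpha\log(1/\alpha)$, and by reflection a Kolmogorov distance of at most $1/e$. It also makes closed prediction intervals conservative. The lower bound in (3) concerns the PIT, not the coverage of these intervals.

On a general probability space, the isotonic conditional laws of Arnold and Ziegel (2025) satisfy $F(z)=\Pi\,\mathbf 1\{Y\le z\}$, where $\Pi$ is the conditional expectation given a $\sigma$-lattice that does not depend on $z$. Isotonically calibrated forecasts are of this form.

**Proposition 3.2.** *The bounds (3) and those of Corollary 2.2 hold for every isotonically calibrated forecast of a real-valued outcome.*

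## 4 Discussion

IDR comes with a guarantee for the PIT that depends neither on the sample size, nor on the covariate space, nor on the validity of the order. The guarantee rests on the inequality in (2), which threshold calibration does not capture. The extremal data violate isotonicity strongly, so the bounds describe what can happen under misspecification rather than typical behavior.

Two questions remain open. We have not determined the exact maximum in (3) for intervals with $\tau(r_-)+\tau(r_+)>1$, such as wide central intervals. We also do not know whether Theorem 2.4 holds for all continuous $\varphi$. If it does, Lemma 2.3 characterizes the closure of the set of PIT distributions that IDR can produce.

## A Proofs for Section 2.2

We begin with Lemma 2.3, on which the other proofs in this appendix rest.

*Proof of Lemma 2.3.* For a response value $z$ let $\xi_t=\mathbf 1\{Y<z\}+t\,\mathbf 1\{Y=z\}$. On $\{Y=z\}$ define $g(t)=\Pi\xi_t$, so that $g(0)=A$ and $g(1)=B$. For $s\le t$ we have

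$$\xi_s\le\xi_t\le\xi_s+t-s,\qquad s\,\xi_t\le t\,\xi_s,\qquad(1-s)(\xi_t-1)\le(1-t)(\xi_s-1).$$

By (1) these inequalities pass to the projections. Hence $g$ is admissible.

Fix $u\in(0,1)$ and let $K_z(t)=\mathbb E(\Pi\xi_t-u)_+$. The variable $\eta=\mathbf 1\{\Pi\xi_s>u\}$ is antitonic and a function of $\Pi\xi_s$. By (2), for all $s,t\in[0,1]$,

$$K_z(t)-K_z(s)\ge\mathbb E[\eta(\Pi\xi_t-\Pi\xi_s)]\ge\mathbb E[\eta(\xi_t-\xi_s)]=(t-s)\,\mathbb P(Y=z,\ g(s)>u).$$

So the continuous function $K_z$ is convex, with the last probability as a subgradient at $s$. Therefore $K_z(1)-K_z(0)=\mathbb P(Y=z,\ g(V)>u)$. The sum over $z$ telescopes to $1-u$. ∎

An admissible path from $a<1$ to $b$ satisfies $g(t)\le\min\{b,\ a+(1-a)t\}$. Hence, if $\theta$ is decreasing on $[a,b]$,

$$\int_0^1\theta(g(t))\,dt\ \ge\ \int_0^1\theta\big(\min\{b,\ a+(1-a)t\}\big)\,dt=\frac1{1-a}\Big\{\int_a^b\theta+(1-b)\theta(b)\Big\}.\tag{7}$$

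Admissibility is preserved by the reflection $g\mapsto1-g(1-\cdot)$, and by taking the minimum or maximum with a constant in $[0,1]$.

For $J=[\alpha,\beta]$ define $\theta_J=1$ on $J$ and

$$\theta_J(u)=\frac{\{1+r+\log(r/r_+)\}_+}{1+r_+},\qquad r=\frac{1-u}{u-\alpha},\qquad\beta<u\le1.$$

For $u<\alpha$ use the same formula with $r=u/(\beta-u)$ and with $r_-$ in place of $r_+$. The function $\theta_J$ is continuous, increasing on $[0,\alpha]$ and decreasing on $[\beta,1]$. For $b\ge\beta$ and $a\le\alpha$,

$$\begin{aligned}\int_\alpha^b\theta_J+(1-b)\theta_J(b)&=\varepsilon\Big[1+\max\Big\{\frac{1-b}{b-\alpha},\ w(r_+)\Big\}\Big],\\ \int_a^\beta\theta_J+a\,\theta_J(a)&=\varepsilon\Big[1+\max\Big\{\frac a{\beta-a},\ w(r_-)\Big\}\Big].\end{aligned}\tag{8}$$

Indeed, the first identity holds at $b=\beta$. As long as $r>w(r_+)$, the left-hand side has derivative $(1-b)(1+1/r)\,r'/(1+r_+)=\varepsilon r'$. Afterwards $\theta_J$ vanishes and both sides are constant. The second identity follows by reflection. In particular,

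$$\int_0^1\theta_J=\varepsilon\{1+w(r_-)+w(r_+)\}.\tag{9}$$

**Lemma A.1.** *The function $\theta_J$ is a majorant of $\mathbf 1_J$.*

*Proof.* Let $g$ be admissible from $a$ to $b$, and write $\theta=\theta_J$ and $\lambda=\lambda_J(a,b)$. Since $\theta\ge\mathbf 1_J$, inequality (5) is clear if $[a,b]$ lies in $J$ or has at most one point in common with $J$. Up to reflection, two cases remain.

Suppose that $\alpha\le a<\beta<b$. Then $\lambda=(\beta-a)/(b-a)\le\varepsilon/(b-\alpha)$. By (7) and (8),

$$(1-a)\int_0^1\theta(g)\ \ge\ \beta-a+\frac{\varepsilon(1-b)}{b-\alpha}\ \ge\ (b-a)\lambda+(1-b)\lambda=(1-a)\lambda.$$

Suppose that $a<\alpha<\beta<b$, so that $\lambda=\varepsilon/(b-a)$. Choose $t_0$ with $g(t_0)\in J$. After a reflection we may assume that $\kappa=g(t_0)/t_0\le1$. As $g(t)/t$ is decreasing, we have $\kappa\ge b$, and $g(t)$ lies between $g(t_0)$ and the point of $[a,b]$ nearest to $\kappa t$. Since $\theta$ is unimodal with a mode at $g(t_0)$,

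$$\int_0^1\theta(g)\ \ge\ \frac1\kappa\Big\{a\theta(a)+\int_a^b\theta+(\kappa-b)\theta(b)\Big\}.$$

The right-hand side is affine in $1/\kappa$, so it suffices to consider $\kappa=b$ and $\kappa=1$. By (8), for $\kappa=b$ it is at least $\varepsilon\beta/\{b(\beta-a)\}\ge\varepsilon/(b-a)$. For $\kappa=1$ it is at least

$$\varepsilon\Big\{1+\frac a{\beta-a}+\frac{1-b}{b-\alpha}\Big\}\ \ge\ \varepsilon\Big\{1+\frac{a+1-b}{b-a}\Big\}=\frac{\varepsilon}{b-a}.\qquad∎$$

*Proof of Theorem 2.1.* The upper bound follows from Lemmas 2.3 and A.1 and (9).

*The lower bound.* Differentiation shows that, for $0<\alpha<1$,

$$\max_{\alpha\le u\le1}d(\alpha,u)=\alpha\,w\big((1-\alpha)/\alpha\big).\tag{10}$$

So if $\alpha=0$ or $\beta=1$, the lower bound is the upper bound for the complementary interval.

Otherwise, let $\theta_1=1-\theta_{[0,\alpha]}$ and $\theta_2=1-\theta_{[\beta,1]}$. The first is increasing and vanishes exactly on $[0,\alpha]$. The second is decreasing and vanishes exactly on $[\beta,1]$. Hence they agree at some $u_0\in(\alpha,\beta)$. Put $\theta=\min\{\theta_1,\theta_2\}$, and note that $\theta(u)\le\theta_1(u\wedge u_0)$.

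Let $g$ be admissible from $a$ to $b$. If $a\le u_0$, Lemma A.1 applied to $g\wedge u_0$ gives

$$\int_0^1\theta(g)\le1-\lambda_{[0,\alpha]}(a,b\wedge u_0)\le\lambda_J(a,b\wedge u_0).$$

Likewise, $\int_0^1\theta(g)\le\lambda_J(a\vee u_0,b)$ if $b\ge u_0$. The number $\lambda_J(a,b)$ is a convex combination of those right-hand sides that apply. Therefore $\int_0^1\theta(g)\le\lambda_J(a,b)$, and Lemma 2.3 yields $\mathbb P(Z\in J)\ge\int_0^1\theta$.

There are $u\le v$ in $J$ such that $\theta=\theta_1<1$ on $[0,u)$, $\theta=1$ on $(u,v)$ and $\theta=\theta_2<1$ on $(v,1]$. We have $\theta_{[0,\alpha]}(u)=\alpha/u-\alpha\log\{o(u)/o(\alpha)\}$, so (8) gives $\int_0^u\theta_1=u-\alpha-d(\alpha,u)$. Together with the reflected identity,

$$\int_0^1\theta=\varepsilon-d(\alpha,u)-d(1-\beta,1-v),$$

which proves the lower bound.

*Part i).* Fix $u\le v$ in $J$. Let $x_i=i$, and let the responses be a permutation of $1,\dots,n$. Put the $m=\lfloor un\rfloor$ smallest responses in increasing order at the right end, and the $\lfloor(1-v)n\rfloor$ largest in increasing order at the left end.

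At a threshold $j\le m$ the indicators consist of $n-m$ zeros, then $j$ ones, then zeros. So the observation with response $j$ has $A=0$ and $B=j/(n-m+j)$. Consequently,

$$\liminf_{n\to\infty}\mathbb P(Z<\alpha)\ge\int_0^u\min\Big\{1,\frac{\alpha(1-u+s)}s\Big\}\,ds=\alpha+d(\alpha,u).\tag{11}$$

By reflection, $\liminf\mathbb P(Z>\beta)\ge1-\beta+d(1-\beta,1-v)$. This proves i).

*Parts ii) and iii).* Let $X$ be uniform on $(0,1)$, grouped into finitely many intervals. Any step functions $0=f_0\le f_1\le\dots\le f_k=1$ define a distribution through $\mathbb P(Y\le j\mid X=x)=f_j(x)$, and then $F(j)$ is the antitonic regression of $f_j$.

Choose $t_-,t_+\in[0,1)$ with $t_-+t_+\le1$, where $t_\pm=0$ if $r_\pm=0$. Put $x_0=1-t_+$. Start from the function that equals $\beta$ on $(0,x_0)$ and $\alpha$ elsewhere, and raise it to 1 on successive short intervals, sweeping from $x_0$ to 1. When the sweep has reached $x$, the fit is $b(x)=1-(1-\beta)x_0/x$ on $(0,x)$ and $\alpha$ elsewhere. As the mesh tends to zero, the contribution of these steps to $\mathbb P(Z\in J)$ tends to

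$$\int_{x_0}^1\frac{(1-\alpha)\,\varepsilon}{b(x)-\alpha}\,dx=\varepsilon\{t_++h_+(t_+)\},\qquad h_+(t_+)=c\log\frac{r_+(1-c)}c,\quad c=\frac{(1-t_+)\,r_+}{1+r_+}.$$

The function $h_+$ is concave with $h_+(0)=0$. At $t_+=\tau(r_+)$ we have $c=w(r_+)/\{1+w(r_+)\}$, and so $h_+=w(r_+)$.

Precede this sweep by its reflected counterpart. The latter leads from $\alpha\mathbf 1_{(t_-,1)}$ to the function that equals $\beta$ on $(0,t_-)$ and $\alpha$ elsewhere, and it contributes $\varepsilon\{t_-+h_-(t_-)\}$. Between the two sweeps, raise the function from $\alpha$ to $\beta$ on $(t_-,x_0)$. Both functions in this step are antitonic, so it contributes $\varepsilon(1-t_--t_+)$. Add a first step from 0 and a last step to 1. In the limit, $\mathbb P(Z\in J)$ is at least

$$\varepsilon\{1+h_-(t_-)+h_+(t_+)\}.$$

Let $\sigma=\tau(r_-)+\tau(r_+)$. If $\sigma\le1$, the choice $t_\pm=\tau(r_\pm)$ proves sharpness. Otherwise take $t_\pm=\tau(r_\pm)/\sigma$. By concavity this retains a fraction $1/\sigma$ of the excess, and $1/\sigma>0.79$ because $\tau\le1-1/e$.

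Finally, $\sigma<1$ for tails. For a histogram bin, $r_-$ and $r_+$ are integers with sum $N-1\ge9$. The function $\tau$ is decreasing on $(0,\infty)$, with $\tau(1)<0.565$, $\tau(2)<0.526$, $\tau(3)<0.499$, $\tau(7)<0.437$ and $\tau(8)<0.427$. Hence $\sigma<1$ for every such pair. ∎

*Proof of Corollary 2.2.* The bound (4) is (3) for the interval $[0,\alpha]$. It is approached by cyclic shifts in view of (10) and (11). With $w=w((1-\alpha)/\alpha)$, the excess is $\alpha w=1/(w^{-1}+e^{1+w})$, which is largest at $w=w_0$. Negative deviations are covered by reflection. ∎

## B Proof of Theorem 2.4

Lemma 2.3 shows that the supremum is at most the infimum. For the converse, fix $N$, let $u_i=i/N$, and let $\varphi_i=\bar\varphi(u_{i-1},u_i)$ be the average of $\varphi$ on the $i$th cell. Quasi-convexity implies $\varphi_l\le\max\{\varphi_i,\varphi_j\}$ for $i\le l\le j$. Let $\omega$ be the modulus of continuity of $\varphi$ at $1/N$. We construct a distribution and a function $\theta$ such that $\mathbb E\varphi(Z)=\int_0^1\theta$ and $\theta+\omega$ is a majorant. Letting $N\to\infty$ then proves the theorem.

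*A recursion on a total order.* We build distributions $D_0,\dots,D_N$ with a real covariate and responses in $\mathbb R\cup\{\infty\}$, such that $\Pi\,\mathbf 1\{Y<\infty\}\equiv u_i$ under $D_i$. Write $\Psi_i=\mathbb E[\varphi(Z);\,Y<\infty]$ under $D_i$.

Let $D_0$ be a single point with $Y=\infty$. Given $D_0,\dots,D_{i-1}$, choose $l$ that attains

$$M_i=\max_{l<i}\{\Psi_l+(1-u_l)\,\bar\varphi(u_l,u_i)\}.$$

Place a copy of $D_{i-1}$ with mass $p=(1-u_i)/(1-u_{i-1})$ to the left of a copy of $D_l$ with mass $1-p$. Shift the finite responses of the right copy above those of the left copy. Replace the infinite responses of the right copy by a common finite value $z$ that is larger still. This defines $D_i$.

At thresholds below $z$ the separate fits of the two copies are correctly ordered, so they form the joint fit. At $z$ the overall mean of the indicators is $pu_{i-1}+1-p=u_i$. No initial segment has a larger mean, so the fit is the constant $u_i$. Hence $\Psi_i=p\Psi_{i-1}+(1-p)M_i$. With $\theta_i^-=N(\Psi_i-\Psi_{i-1})$ this reads

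$$M_i=\Psi_{i-1}+(1-u_{i-1})\theta_i^-=\Psi_i+(1-u_i)\theta_i^-.\tag{12}$$

The definition of $M_i$ now gives

$$\bar\varphi(u_l,u_i)\le\frac{\Psi_i-\Psi_l+(1-u_i)\theta_i^-}{1-u_l}\qquad(l<i),\tag{13}$$

and in particular $\theta_i^-\ge\varphi_i$. Moreover,

$$\theta_1^-\ge\dots\ge\theta_i^-\ge\varphi_{i+1}\quad\Longrightarrow\quad\theta_{i+1}^-\le\theta_i^-.\tag{14}$$

Indeed, under the hypothesis, the right-hand side of (13) is at least $\theta_i^-\ge\varphi_{i+1}$ for every $l\le i$. It therefore also bounds $\bar\varphi(u_l,u_{i+1})$. Thus $M_{i+1}\le M_i$, and (12) gives (14).

The reflected recursion yields numbers $\theta_N^+,\theta_{N-1}^+,\dots$ with the mirrored properties. Its distributions have responses in $\mathbb R\cup\{-\infty\}$, and $\Pi\,\mathbf 1\{Y=-\infty\}$ is constant under each.

*The majorant.* Assign values to the cells from both ends. If cells $i,\dots,j$ are still free, give cell $i$ the value $\theta_i^-$ when $\theta_i^-\ge\theta_j^+$, and otherwise give cell $j$ the value $\theta_j^+$.

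The values decrease in the order of assignment. For instance, if $\theta_i^-$ has just been assigned and $i<j$, then $\varphi_{i+1}\le\max\{\varphi_i,\varphi_j\}\le\theta_i^-$, so (14) applies. The last cell, say cell $q$, thus receives the smallest value, and this value is $\max\{\theta_q^-,\theta_q^+\}$.

Let $\theta$ be the resulting step function, with the larger adjacent value at grid points, and let $u^*$ be the midpoint of cell $q$. Then $\theta(\cdot\wedge u^*)$ is decreasing and lies below $\theta$.

Let $g$ be admissible from $a\le u^*$ to $b$. Apply (7) to $\theta(\cdot\wedge u^*)$ and $g\wedge u^*$, and round $a$ and $b\wedge u^*$ up to grid points $u_l\le u_i$ with $1\le l\le i\le q$. Rounding up can only decrease the middle term of (7). By (13), or by $\theta_i^-\ge\varphi_i$ if $l=i$, we obtain

$$\int_0^1\theta(g)\ge\bar\varphi(a,b\wedge u^*)-\omega.$$

By reflection, $\int_0^1\theta(g)\ge\bar\varphi(a\vee u^*,b)-\omega$ if $b\ge u^*$. A convex combination shows that $\theta+\omega$ is a majorant.

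*The distribution.* For some grid point $u$, the cells to the left of $u$ carry values $\theta^-$ and those to the right carry values $\theta^+$. Let $(X_1,Y_1)$ and $(X_2,Y_2)$ follow the distributions from the two recursions whose constant fit is $u$. If $u\in\{0,1\}$, one of them already has $\mathbb E\varphi(Z)=\int_0^1\theta$.

Otherwise, couple the pairs so that $E=\{Y_1<\infty\}=\{Y_2=-\infty\}$ and so that they are conditionally independent given $\mathbf 1_E$. Shift the finite values of $Y_2$ above those of $Y_1$. Let $X=(X_1,X_2)$, with the componentwise order, and let $Y=Y_1$ on $E$ and $Y=Y_2$ on $E^c$.

We claim that the fit at a finite value $z$ of $Y_1$ is the fit $F^{(1)}(z)$ from the first distribution. Let $\eta$ be antitonic, extended antitonically to the product of the supports of $X_1$ and $X_2$. Put

$$\eta_1(x)=\mathbb E[\eta(x,X_2)\mid E],\qquad\eta_0(x)=\mathbb E[\eta(x,X_2)\mid E^c].$$

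The antitonic regression of $\mathbf 1_E$ on $X_2$ is constant, so by (2) the variable $X_2$ is stochastically larger given $E$ than given $E^c$. Hence $\eta_1\le\eta_0$. The residual $R=\mathbf 1\{Y_1\le z\}-F^{(1)}(z)$ is nonpositive on $E^c$, and so

$$\mathbb E[R\eta]=\mathbb E[R\,\eta_1(X_1)]+\mathbb E[R\,(\eta_0-\eta_1)(X_1);\,E^c]\le0.$$

Since also $\mathbb E[R\,F^{(1)}(z)]=0$, the claim follows from the characterization of projections onto convex cones.

The thresholds from the second distribution are treated by reflection. Every observation therefore keeps its pair $(A,B)$, and $\mathbb E\varphi(Z)=\int_0^u\theta+\int_u^1\theta$.

If $\varphi$ is decreasing, (14) applies at every step. We can then assign all cells from the left and use $D_N$ alone. The increasing case follows by reflection. ∎

## C Proofs for Sections 2.4 and 2.5

*Proof of Theorem 2.5.* We add to $\lambda=\lambda_{[0,\alpha]}(A,B)$ a term with nonnegative mean and bound the sum pointwise, as in trajectorial proofs of martingale inequalities (Acciaio et al., 2013).

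Label the responses $1,\dots,k$, and write $F_j=F(j)$ with $F_0=0$. Put $\rho=\rho_k(\alpha)$ and $R=\alpha+\rho$. Since $(k-2)(1-1/r)\le\log r^{k-2}\le r^{k-2}/e$, we have $\rho\le(1-\alpha)/e$, and so $R<1$. Let

$$m(u)=(\min\{1,\alpha/u\}-R)_+ .$$

This function is decreasing, with $m(1)=0$.

If $\eta$ is antitonic, so is $\Pi\xi+\delta\eta\,\mathbf 1\{\Pi\xi=c\}$ for small $\delta>0$. Hence (2) implies $\mathbb E[(\xi-c)\eta;\,\Pi\xi=c]\le0$. Taking $\xi=\mathbf 1\{Y<j\}$ and $\eta=-m(F_j)$, and then using threshold calibration at $j$, we get

$$\mathbb E\Big[\frac{m(F_j)}{1-F_{j-1}};\,Y\ge j\Big]\le\mathbb E\,m(F_j)=\mathbb E\Big[\frac{m(F_j)}{1-F_j};\,Y>j\Big].$$

The denominators are positive on the respective events, by threshold calibration. Summing over $j$ gives

$$\mathbb E\,\frac{m(B)}{1-A}\le\mathbb ES,\qquad S=\sum_{j<Y}m(F_j)\{o(F_j)-o(F_{j-1})\}.$$

It thus suffices to prove the pointwise inequality

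$$\lambda+S-\frac{m(B)}{1-A}\le R.\tag{15}$$

If $A\le\alpha$, then $S=(1-R)\,o(A)$, and (15) becomes $A+(1-A)\lambda\le R+m(B)$. For $B\le\alpha$ both sides equal 1. For $B>\alpha$ we have $\lambda=(\alpha-A)/(B-A)\le\alpha/B$, so the left-hand side is $\alpha+(1-B)\lambda\le\alpha/B\le R+m(B)$.

If $A>\alpha$, then $\lambda=0$, and we show that $S\le R$. The sum $S$ is the area of the union of the at most $k-1$ rectangles $[0,o(F_j)]\times[0,m(F_j)]$. Moving each $F_j$ to the nearest point of $[\alpha,\alpha/R]$ does not decrease this area, and on that interval $m=\alpha/o-\rho$.

After repeating a point if necessary, we thus have odds $o(\alpha)\le o_1\le\dots\le o_{k-1}=o(\alpha)r^{k-2}$ for some $r\ge1$. By the inequality of arithmetic and geometric means and the definition of $\rho$,

$$S\le\alpha+\alpha\sum_{j=2}^{k-1}\Big(1-\frac{o_{j-1}}{o_j}\Big)-\rho\,o_{k-1}\le\alpha+\alpha(k-2)\Big(1-\frac1r\Big)-\rho\,o(\alpha)r^{k-2}\le R.$$

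For sharpness, let $r$ attain the maximum in (6), and define $v_j$ by $o(v_j)=o(\alpha)r^{j-1}$ for $1\le j\le k-1$. Let $X$ take values in $\{1,\dots,k-1\}$ with $\mathbb P(X\le j)=(1-v_{k-1})/(1-v_j)$. If $X=1$, let $Y=1$ with probability $\alpha$ and $Y=k$ otherwise. If $X\ge2$, let $Y=X$.

For $j<k$ the fit is $F(j)=v_j\mathbf 1\{X\le j\}$, so $(A,B)=(0,v_j)$ on $\{Y=j\}$. Therefore

$$\mathbb P(Z\le\alpha)=\alpha+\alpha\sum_{j=2}^{k-1}\frac{\mathbb P(X=j)}{o(v_j)}=\alpha+\alpha(1-v_{k-1})(k-2)\Big(1-\frac1r\Big)=R.\qquad∎$$

*Proof of Proposition 2.6.* For fixed $y$ and $\alpha$, the function $x\mapsto\lambda_{[0,\alpha]}(F_x(y-),F_x(y))$ is increasing with values in $[0,1]$. It is thus a mixture of indicators of upper sets $U\subseteq\mathbb R$. With $P$ the population distribution and $P_n$ the empirical one,

$$\sup_\alpha|H_n^*(\alpha)-H_n(\alpha)|\le\sum_y\sup_U|(P_n-P)(U\times\{y\})|.$$

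Let $N_y$ be the number of responses equal to $y$. The term for $y$ is at most $|N_y/n-p_y|$ plus $N_y/n$ times the Kolmogorov statistic $\Delta$ of the corresponding covariates. Given $N_y\ge1$, we have $\mathbb P(\Delta>t)\le2e^{-2N_yt^2}$ (Massart, 1990), so $\Delta$ has conditional mean at most $\sqrt{\pi/(2N_y)}$. The term therefore has mean at most $(1+\sqrt{\pi/2})\sqrt{p_y/n}$. ∎

## D Proofs for Section 3

*Proof of Proposition 3.1.* The maps $l(z)=z-\alpha z(1-z)$ and $r(z)=z+(1-\alpha)z(1-z)$ are increasing bijections of $[0,1]$. Define distribution functions on $[0,1]$ by

$$F_x(z)=\alpha\,\mathbf 1\{x\le r(z)\}+(1-\alpha)\,\mathbf 1\{x\le l(z)\}.$$

They are decreasing in $x$.

Let $0<z<1$. If $F_X(z)=1$ then $Y\le z$, and if $F_X(z)=0$ then $Y>z$. Given $F_X(z)=\alpha$, the outcome is uniform on $(l(z),r(z)]$, so it is at most $z$ with probability $\alpha$. This is threshold calibration. Finally, $l(X)<X<r(X)$ implies $F_X(Y-)=F_X(Y)=\alpha$. ∎

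*Proof of Proposition 3.2.* Properties (1) and (2) hold for conditional expectations given a $\sigma$-lattice (Robertson et al., 1988, Chapter 8). Suppose first that $Y$ has finitely many values. The proof of Lemma 2.3 then applies, with $g$ defined at rational $t$ and extended by Lipschitz continuity. The proof of (3) uses nothing else.

For general $Y$, round up to finite grids that become dense in $\mathbb R$, with $\infty$ as the last grid point. The forecast, rounded in the same way, is still the projection of the threshold indicators. With the same $V$, the resulting PITs converge almost surely to $Z$, because $F$ is right-continuous with left limits.

The upper bound in (3) passes to the limit for relatively open intervals in $[0,1]$, and the lower bound for closed intervals. The upper bound tends to zero with $\varepsilon$, so $Z$ has no atoms, and (3) follows. The bounds in Corollary 2.2 are consequences of (3). ∎
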